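# Generalization Error Bounds via Chains of Auxiliary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The auxiliary distribution method of Aminian, Masiha, Toni and Rodrigues bounds the expected generalization error by passing through one intermediate distribution. We determine how much is gained by passing through arbitrarily many. When all steps use the same sub-Gaussian parameter, nothing is gained: every chain of Kullback-Leibler (KL) divergences, in any directions, reduces to a single mixture of its endpoints. It follows that the largest metric dominated by $\sqrt{\mathrm{KL}}$ is $\inf_\alpha\sqrt{\mathrm{JS}_\alpha/(\alpha(1-\alpha))}$, where $\mathrm{JS}_\alpha$ is the $\alpha$-Jensen-Shannon divergence. The same holds for quantum relative entropy. When each step may use its own cumulant generating function, longer chains can help. However, for every integrable loss, a single auxiliary distribution of an explicit form overshoots the true generalization error by at most twice as much as any chain. The factor two is optimal.

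**Index Terms.** Expected generalization error bounds, auxiliary distribution method, $\alpha$-Jensen-Shannon information, triangle inequality, quantum relative entropy.

## I. Introduction

Information-theoretic generalization bounds compare the joint law of a hypothesis and its training data with the product of their marginals. Russo and Zou [1] and Xu and Raginsky [2] made this comparison through mutual information, and Bu *et al.* [3] refined it to individual samples. Aminian *et al.* [4], [5] proposed to compare both laws with a third one. Their auxiliary distribution method (ADM) yields bounds based on $\alpha$-Jensen-Shannon and $\alpha$-Rényi information, which can be finite when mutual information is not. Similar arguments appear in domain adaptation [6], transfer learning [7] and the study of excess minimum risk [8]. Other recent work tightens the comparison by using supersamples [9], [10] or new change of measure inequalities [11].

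It is observed in [5, Section III-A] that ADM can be applied repeatedly, although only one auxiliary distribution is used there. Since the first auxiliary distribution can turn an infinite bound into a finite one, it is natural to ask what the second, the third and all later ones can do. To our knowledge, this question has not been studied.

In this work, we answer it with sharp constants. Our main contributions are as follows:

1. We show that any chain of KL divergences from $P$ to $Q$ can be replaced by one mixture of $P$ and $Q$, with explicit bounds on the two resulting divergences (Theorem 1).
2. We identify the largest metric dominated by $F(\mathrm{KL})$ whenever $y\mapsto F(y^2)$ is concave (Theorem 2). In particular, under a common sub-Gaussian parameter, no iteration of ADM improves on the optimized $\alpha$-Jensen-Shannon bound of [5]. The metric results extend to quantum states (Theorem 3).
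3. For arbitrary cumulant generating functions, we prove a loss-dependent triangle inequality for the Jensen-Shannon divergence (Theorem 4). We deduce that no chain removes more than half of the overshoot of an explicit one-step bound (Theorem 5).
4. We construct learning problems in which a second auxiliary distribution removes asymptotically half of the overshoot of the best one-step bound (Proposition 4).

The closest earlier work is the following.

- The square root of the Jensen-Shannon divergence is a metric [12], [13]. Virosztek [14] and Sra [15] proved the quantum version, and Zhang [16] extended it to tracial $C^*$-algebras. The classical and matrix theorems are the balanced case of our Proposition 1. We borrow from [14] the idea of writing an entropic quantity as an integral of shifted log-determinant divergences.
- De Ponti [17] iterates an equal-weight minimization over an intermediate measure and studies its fixed points among $f$-divergences. Here the length of the chain and the direction of each step are free, and we compute the infimum for each pair of endpoints.
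- The one-step bound of Section IV is an instance of the discriminator representation of the Jensen-Shannon divergence [18]. The optimization behind it is the population form of the likelihood calculation for case-control logistic regression [19]. What is new in that section is the triangle inequality and the comparison with all chains.

## II. Problem Formulation

### A. Notations

Logarithms are natural, and $x_+=\max(x,0)$. Densities with respect to a common dominating measure are written $p,q,r$, and $\int$ denotes integration against that measure. We write $M_\alpha=\alpha P+(1-\alpha)Q$ and
$$\varphi(x)=e^x-1-x,\qquad \kappa(p,r)=p\log\frac pr-p+r,$$
where $\kappa(0,r)=r$, and $\kappa(p,0)=\infty$ for $p>0$. The function $\kappa$ is non-negative and homogeneous of degree one, and $\mathrm{KL}(P\|R)=\int\kappa(p,r)$. We use Pinsker's inequality in the form $\mathrm{KL}\ge2\,\mathrm{TV}^2$.

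### B. Framework of Statistical Learning

A learning algorithm $P_{W|S}$ maps a training set $S=(Z_1,\dots,Z_n)$, drawn i.i.d. from $\mu$, to a hypothesis $W$. For a function $f$, put $g(P,Q)=\mathbb E_Pf-\mathbb E_Qf$. Taking $f$ to be the loss $\ell(w,z)$, the expected generalization error is
$$\overline{\mathrm{gen}}=\frac1n\sum_{i=1}^n g(P_W\otimes\mu,\;P_{W,Z_i}).\tag{1}$$
It therefore suffices to study $g(P,Q)$ on an arbitrary measurable space. Whenever $f$ appears in a statement, it is assumed integrable under the distributions involved.

### C. Iterated Auxiliary Distribution Method

A *chain* from $P$ to $Q$ consists of distributions $R_0=P,R_1,\dots,R_k=Q$ and signs $\varepsilon_1,\dots,\varepsilon_k\in\{\pm1\}$. It has $k$ links and $k-1$ auxiliary distributions. The divergence $K_j$ and the reference distribution $N_j$ of link $j$ are
$$(K_j,N_j)=\begin{cases}\big(\mathrm{KL}(R_{j-1}\|R_j),\,R_j\big),&\varepsilon_j=+1,\\ \big(\mathrm{KL}(R_j\|R_{j-1}),\,R_{j-1}\big),&\varepsilon_j=-1.\end{cases}$$
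Mutual and lautum information bounds use one link. The Jensen-Shannon and Rényi bounds of [5] use the signs $(+,-)$ and $(-,+)$, respectively.

There are two versions of ADM in [5], and both can be iterated.

*Common envelope.* As in [5, Section II-C], suppose that one function $F$ gives $|g(R_{j-1},R_j)|\le F(K_j)$ on every link. Then
$$|g(P,Q)|\le\sum_jF(K_j).\tag{2}$$
If $f$ is $\sigma$-sub-Gaussian under each $N_j$, one may take $F(x)=\sqrt{2\sigma^2x}$.

*Arbitrary envelopes.* Let $\Lambda_R(\tau)=\log\mathbb E_Re^{\tau(f-\mathbb E_Rf)}\in[0,\infty]$. The Donsker-Varadhan inequality gives $g(R_{j-1},R_j)\le\beta_j$, where
$$\beta_j=\inf_{\tau>0}\frac{K_j+\Lambda_{N_j}(\varepsilon_j\tau)}{\tau}.\tag{3}$$
Replacing $\Lambda_{N_j}$ by an upper envelope, as in [5, Theorem 1], can only increase $\beta_j$. Let $U_m(P,Q)$ be the infimum of $\sum_j\beta_j$ over chains with at most $m$ auxiliary distributions, and let $U_\infty=\inf_mU_m$. Thus $U_\infty$ is the best upper bound on $g$ that iterated ADM can give. We call the difference between a bound and $g$ its *overshoot*.

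### D. Information Measures

For $0<\alpha<1$, the $\alpha$-Jensen-Shannon divergence is
$$\mathrm{JS}_\alpha(P,Q)=\alpha\,\mathrm{KL}(P\|M_\alpha)+(1-\alpha)\,\mathrm{KL}(Q\|M_\alpha).$$
We put $\mathrm{JS}=\mathrm{JS}_{1/2}$ and $I^\alpha_{\mathrm{JS}}(W;Z_i)=\mathrm{JS}_\alpha(P_W\otimes\mu,P_{W,Z_i})$. For every $R$, the compensation identity [5, Lemma 2] states that
$$\alpha\,\mathrm{KL}(P\|R)+(1-\alpha)\,\mathrm{KL}(Q\|R)=\mathrm{JS}_\alpha(P,Q)+\mathrm{KL}(M_\alpha\|R).\tag{4}$$
We also use the elementary identity
$$\inf_{0<\alpha<1}\Big(\frac A{1-\alpha}+\frac B\alpha\Big)=(\sqrt A+\sqrt B)^2,\qquad A,B\ge0.\tag{5}$$

### E. Definitions

**Definition 1.** A function $F:[0,\infty)\to[0,\infty)$ is *admissible* if it is non-decreasing, $F(0)=0$, $F\not\equiv0$, and $y\mapsto F(y^2)$ is concave on $[0,\infty)$. We set $F(\infty)=\sup F$.

Examples are $\sqrt{2\sigma^2x}$ for $\sigma>0$, the powers $x^s$ for $0<s\le1/2$, and their truncations at a positive constant.

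## III. Chains Under a Common Envelope

Some proofs in this section are deferred to Appendix A.

### A. Reduction to One Auxiliary Distribution

Given signs $\varepsilon_j$ and numbers $a_j\ge0$ that are not all zero, define
$$L=\sum_ja_j,\qquad\Delta=\sum_j\varepsilon_ja_j^2,\qquad a=\frac12\Big(L+\frac\Delta L\Big),\qquad b=\frac12\Big(L-\frac\Delta L\Big).\tag{6}$$
Then $a+b=L$ and $a^2-b^2=\Delta$. In other words, two links of lengths $a,b$ and signs $(+,-)$ have the same $L$ and $\Delta$ as the original $k$ links.

Suppose for now that $k\ge2$ and all $a_j>0$. Then $|\Delta|<L^2$, so $a,b>0$. For $\zeta\in\mathcal I=(-1/a,1/b)$, define the weights
$$\omega_j(\zeta)=\frac1{a_j}+\varepsilon_j\zeta,\qquad u(\zeta)=\frac1a+\zeta,\qquad v(\zeta)=\frac1b-\zeta.$$

**Lemma 1.** *We have $\varepsilon_ja_j\in[-b,a]$ for every $j$. On $\mathcal I$, all the weights are positive and*
$$\sum_j\frac1{\omega_j}\le\frac1u+\frac1v.\tag{7}$$

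*Proof.* If $\varepsilon_j=+1$, then $\Delta\ge a_j^2-(L-a_j)^2=L(2a_j-L)$, so $a_j\le a$. Symmetrically, $a_j\le b$ if $\varepsilon_j=-1$.

Let $X$ equal $\varepsilon_ja_j$ with probability $a_j/L$. Let $X^*$ equal $a$ with probability $a/L$ and $-b$ with probability $b/L$. Both have mean $\Delta/L$. For $\zeta\in\mathcal I$, the function $x\mapsto1/(1+\zeta x)$ is positive and convex on $[-b,a]$. Bounding it by its chord gives $\mathbb E(1+\zeta X)^{-1}\le\mathbb E(1+\zeta X^*)^{-1}$. Multiplying by $L$ gives (7). ∎

Inequality (7) compares the second derivatives of two Legendre transforms. This leads to a scalar chain inequality.

**Lemma 2.** *Fix $\zeta\in\mathcal I$, evaluate the weights at $\zeta$, and define the convex function*
$$\Phi(x)=(u+v)\log\frac{ue^x+v}{u+v}-ux.$$
*Then $\Phi(\sum_jx_j)\le\sum_j\omega_j\varphi(\varepsilon_jx_j)$ for all real $x_1,\dots,x_k$.*

*Proof.* For $\omega>0$ and $\nu>-\omega$, let
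$$H_\omega(\nu)=\max_x\{\nu x-\omega\varphi(x)\}=(\omega+\nu)\log(1+\nu/\omega)-\nu.$$
The maximum is attained at $e^x=1+\nu/\omega$. We have $H_\omega(0)=H_\omega'(0)=0$ and $H_\omega''(\nu)=1/(\omega+\nu)$. If $\nu\in(-u,v)$, then $\zeta+\nu\in\mathcal I$. Applying (7) at $\zeta+\nu$ and integrating twice from $\nu=0$ gives
$$\sum_jH_{\omega_j}(\varepsilon_j\nu)\le H_u(\nu)+H_v(-\nu),\qquad-u<\nu<v.\tag{8}$$

Put $x=\sum_jx_j$, $y_2=-\log\frac{ue^x+v}{u+v}$ and $y_1=x+y_2$. Since $ue^{y_1}+ve^{y_2}=u+v$, we have
$$\Phi(x)=u\varphi(y_1)+v\varphi(y_2).\tag{9}$$
Take $\nu=u(e^{y_1}-1)=-v(e^{y_2}-1)\in(-u,v)$. Then $y_1$ and $y_2$ attain the maxima defining $H_u(\nu)$ and $H_v(-\nu)$. By (8) and (9),
$$\Phi(x)=\nu x-H_u(\nu)-H_v(-\nu)\le\sum_j\big(\nu x_j-H_{\omega_j}(\varepsilon_j\nu)\big)\le\sum_j\omega_j\varphi(\varepsilon_jx_j).\qquad∎$$

**Proposition 1** (Weighted chain inequality). *Consider a chain with $k\ge2$ links, any positive numbers $a_1,\dots,a_k$, and any $\zeta\in\mathcal I$. With $\alpha=u/(u+v)$,*
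$$u\,\mathrm{KL}(P\|M_\alpha)+v\,\mathrm{KL}(Q\|M_\alpha)\le\sum_j\omega_jK_j.\tag{10}$$

*Proof.* For $p,r\ge0$,
$$\kappa(p,r)=\int_0^\infty\varphi\Big(\log\frac{p+t}{r+t}\Big)\,dt.\tag{11}$$
Indeed, the integrand equals $-\frac d{dt}\kappa(p+t,r+t)$, and $\kappa(p+t,r+t)$ tends to $\kappa(p,r)$ as $t\downarrow0$ and to $0$ as $t\to\infty$.

Apply Lemma 2 with $x_j=\log\frac{r_{j-1}+t}{r_j+t}$. In (9) we then have $y_1=\log\frac{p+t}{m+t}$ and $y_2=\log\frac{q+t}{m+t}$, where $m=\alpha p+(1-\alpha)q$. All terms are non-negative. Integrating over $t$ by (11), and then over the underlying space, gives (10). ∎

The free parameter $\zeta$ lets us control the two divergences on the left separately.

**Theorem 1** (Reduction of a chain). *Consider a chain from $P$ to $Q\ne P$ with all $K_j$ finite. Define $a,b$ by (6) with $a_j=\sqrt{K_j}$. Then there is $\alpha\in[0,1]$ such that*
$$\mathrm{KL}(P\|M_\alpha)\le a^2\qquad\text{and}\qquad\mathrm{KL}(Q\|M_\alpha)\le b^2.$$
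*Moreover, $a,b\ge0$, $a+b=\sum_j\sqrt{K_j}$ and $\max(a,b)\ge\max_j\sqrt{K_j}$.*

*Proof.* Delete the links with $K_j=0$. If one link remains, take $M_\alpha$ to be its reference distribution. Otherwise Lemma 1 applies and gives the last assertion.

For $\zeta\in\mathcal I$, the right side of (10) is
$$\sum_j\omega_ja_j^2=L+\zeta\Delta=ua^2+vb^2.$$
As $\zeta$ ranges over $\mathcal I$, the ratio $u/(u+v)$ ranges over $(0,1)$. Hence, for every $\alpha\in(0,1)$, at least one of
$$A(\alpha)=\mathrm{KL}(P\|M_\alpha)-a^2,\qquad B(\alpha)=\mathrm{KL}(Q\|M_\alpha)-b^2$$
is non-positive.

We have $\mathrm{KL}(P\|M_\alpha)\le-\log\alpha$ and $\mathrm{KL}(Q\|M_\alpha)\le-\log(1-\alpha)$. So the convex functions $A,B$ are finite, hence continuous, on $(0,1)$. Also $A<0$ near $1$ and $B<0$ near $0$. The relatively closed sets $\{A\le0\}$ and $\{B\le0\}$ are therefore non-empty and cover $(0,1)$. By connectedness, they intersect. ∎

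### B. The Largest Metric Below the KL Divergence

Define
$$d_F(P,Q)=\inf_{0\le\alpha\le1}\big\{F(\mathrm{KL}(P\|M_\alpha))+F(\mathrm{KL}(Q\|M_\alpha))\big\}.$$

**Theorem 2.** *Let $F$ be admissible. The infimum of $\sum_jF(K_j)$ over all chains from $P$ to $Q$ equals $d_F(P,Q)$. Moreover, $d_F$ is a metric, and it is the largest metric that is at most $F(\mathrm{KL}(P\|Q))$ for all $P,Q$.*

*Proof.* The chains $(P,M_\alpha,Q)$ show that the infimum is at most $d_F$. Taking $\alpha=0$ shows that $d_F\le F(\mathrm{KL}(P\|Q))\le F(\infty)$. For the reverse inequality we may thus assume that $P\ne Q$ and that all $K_j$ are finite.

Let $G(y)=F(y^2)$. By Theorem 1, the vector $(a,b)$ majorizes $(\sqrt{K_j})_j$ once both are padded with zeros. Since $G$ is concave and $G(0)=0$, Karamata's inequality gives
$$d_F(P,Q)\le G(a)+G(b)\le\sum_jG(\sqrt{K_j})=\sum_jF(K_j).$$

The function $d_F$ is symmetric, finite and zero on the diagonal. It satisfies the triangle inequality because chains can be concatenated. One of $P,Q$ is at total variation distance at least $\mathrm{TV}(P,Q)/2$ from $M_\alpha$. Pinsker's inequality therefore gives $d_F\ge G(\mathrm{TV}(P,Q)/\sqrt2)$, which is positive for $P\ne Q$. Finally, any metric dominated by $F(\mathrm{KL})$ is at most $d_F$, by its own triangle inequality through $M_\alpha$. ∎

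**Corollary 1.** *The largest metric dominated by $\sqrt{\mathrm{KL}}$ is*
$$d(P,Q)=\inf_{0<\alpha<1}\sqrt{\frac{\mathrm{JS}_\alpha(P,Q)}{\alpha(1-\alpha)}}.$$

*Proof.* By Theorem 2, that metric equals $\inf_R\{\sqrt{\mathrm{KL}(P\|R)}+\sqrt{\mathrm{KL}(Q\|R)}\}$. Square this expression, apply (5), exchange the two infima, and use (4). ∎

Combining this with (1) and (2) gives the consequence for learning.

**Corollary 2** (Optimality of the $\alpha$-Jensen-Shannon bound). *Suppose that $\ell$ is $\sigma$-sub-Gaussian under every mixture of $P_W\otimes\mu$ and $P_{W,Z_i}$, for each $i$. The infimum of all bounds on $|\overline{\mathrm{gen}}|$ obtained from (1) and (2) with $F(x)=\sqrt{2\sigma^2x}$ is*
$$\frac1n\sum_{i=1}^n\inf_{0<\alpha<1}\sqrt{2\sigma^2\,\frac{I^\alpha_{\mathrm{JS}}(W;Z_i)}{\alpha(1-\alpha)}}.$$

This is the bound of [5, Theorem 2], with $\alpha$ optimized for each sample.

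**Remark 1** (Recovering the Jensen-Shannon metric). Apply Proposition 1 to the chain $P,\frac{P+R}2,R,\frac{R+Q}2,Q$, with signs $(+,-,+,-)$, numbers $(s,s,t,t)$ and $\zeta=0$. We obtain
$$\frac{\mathrm{JS}(P,Q)}{s+t}\le\frac{\mathrm{JS}(P,R)}s+\frac{\mathrm{JS}(R,Q)}t.$$
By (5), this is the triangle inequality of [12], [13].

### C. Comparison with Existing Upper Bounds

**Remark 2** (The Rényi bound). Let $D_\alpha(Q\|P)=\frac1{\alpha-1}\log\int q^\alpha p^{1-\alpha}$. Proposition 1 with signs $(-,+)$, numbers $(\alpha,1-\alpha)$ and $\zeta=0$ gives
$$\mathrm{JS}_\alpha(P,Q)\le(1-\alpha)\,\mathrm{KL}(R\|P)+\alpha\,\mathrm{KL}(R\|Q).$$
The infimum of the right side over $R$ is $(1-\alpha)D_\alpha(Q\|P)$ [20, Theorem 30]. Hence $\mathrm{JS}_\alpha/(\alpha(1-\alpha))\le D_\alpha(Q\|P)/\alpha$. With equal sub-Gaussian parameters, the Rényi bound of [5] is therefore never below the matching Jensen-Shannon bound. The comparison in [5, Proposition 8] requires the Rényi information to exceed a threshold.

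We can also quantify the cost of fixing $\alpha=1/2$.

**Proposition 2.** *We have $\frac2{\log2}\,\mathrm{JS}\le d^2\le4\,\mathrm{JS}$, and both constants are optimal.*

In the setting of Corollary 2, the Jensen-Shannon bound of [4] is thus within a factor $\sqrt{2\log2}<1.18$ of the bound from every chain.

### D. Extension to Quantum States

**Theorem 3.** *Proposition 1, Theorems 1 and 2, and Corollary 1 hold for density matrices of any finite dimension, with $\mathrm{KL}(P\|Q)=\operatorname{tr}P(\log P-\log Q)$.*

## IV. Chains Under Arbitrary Envelopes

We now let each link use the exact cumulant generating function of its reference distribution. A chain can then move towards distributions under which the loss is more concentrated, so Section III no longer applies.

### A. The Optimal Single Auxiliary Distribution

Let $\chi_\alpha(x)=\log\big(\alpha e^{(1-\alpha)x}+(1-\alpha)e^{-\alpha x}\big)$. It satisfies $0\le\chi_\alpha(x)\le|x|$.

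**Proposition 3.** *Let $s,t>0$, $T=s+t$ and $\alpha=t/T$. Then*
$$\inf_R\Big\{\frac{\mathrm{KL}(P\|R)+\Lambda_R(s)}s+\frac{\mathrm{KL}(Q\|R)+\Lambda_R(-t)}t\Big\}=\inf_{c\in\mathbb R}\frac{\mathrm{JS}_\alpha(P,Q)+\mathbb E_{M_\alpha}\chi_\alpha(T(f-c))}{T\alpha(1-\alpha)}.\tag{12}$$
*For each $c$, the choice $dR\propto e^{-\chi_\alpha(T(f-c))}\,dM_\alpha$ makes the left objective at most the right objective.*

*Proof.* The terms $\mathbb E_Rf$ cancel on the left. Multiply the left objective by $st/T=T\alpha(1-\alpha)$. By (4), the result is
$$\mathrm{JS}_\alpha(P,Q)+\mathrm{KL}(M_\alpha\|R)+\alpha\log X+(1-\alpha)\log Y,$$
where $X=\mathbb E_Re^{sf}$ and $Y=\mathbb E_Re^{-tf}$. Since $\alpha s=(1-\alpha)t$, the weighted AM-GM inequality and its equality case give
$$\alpha\log X+(1-\alpha)\log Y=\inf_c\log\big(\alpha Xe^{-sc}+(1-\alpha)Ye^{tc}\big)=\inf_c\log\mathbb E_Re^{\chi},$$
where $\chi=\chi_\alpha(T(f-c))$. For fixed $c$, the Donsker-Varadhan inequality gives $\mathrm{KL}(M_\alpha\|R)+\log\mathbb E_Re^\chi\ge\mathbb E_{M_\alpha}\chi$. Equality holds for the stated $R$. That $R$ has bounded density with respect to $M_\alpha$, so $f$ is integrable under it. ∎

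For $s=t=\lambda$, the auxiliary distribution and the resulting bound are
$$dR\propto\frac{dP+dQ}{\cosh(\lambda(f-c))},\qquad C_{\lambda,c}(P,Q)=\frac2\lambda\Big[\mathrm{JS}(P,Q)+\mathbb E_{M_{1/2}}\log\cosh(\lambda(f-c))\Big].\tag{13}$$
Put $C=\inf_{\lambda>0,\,c\in\mathbb R}C_{\lambda,c}$. Then $U_1\le C$. The quantity $C$ is unchanged when $P$ and $Q$ are exchanged, and when $f$ is replaced by $-f$.

### B. A Loss-Dependent Triangle Inequality

The overshoot of (13) has a pointwise description. For $p,q\ge0$ and $x\in\mathbb R$, define
$$\eta(p,q;x)=\min_{\pi\ge0}\big\{\kappa(p,\pi e^{2x})+\kappa(q,\pi)\big\}.\tag{14}$$
The minimizer is $\pi=(p+q)/(1+e^{2x})$, which gives
$$\eta(p,q;x)=p\log\frac p{p+q}+q\log\frac q{p+q}+(p+q)\log(2\cosh x)-x(p-q).\tag{15}$$
Integrating (15), we obtain
$$C_{\lambda,c}(P,Q)-g(P,Q)=\frac1\lambda\int\eta\big(p,q;\lambda(f-c)\big).\tag{16}$$
The following lemma is proved in Appendix B.

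**Lemma 3.** *Let $p,q,r\ge0$, $\lambda_1,\lambda_2>0$ and $y_1\le y_2$. Then*
$$\frac{\eta(p,q;\lambda_1y_1+\lambda_2y_2)}{\lambda_1+\lambda_2}\le\frac{\eta(p,r;\lambda_1y_1)}{\lambda_1}+\frac{\eta(r,q;\lambda_2y_2)}{\lambda_2}.$$

**Theorem 4.** *Let $\lambda_1,\lambda_2>0$ and $c_1,c_2\in\mathbb R$. Put $\lambda=\lambda_1+\lambda_2$ and $c=(\lambda_1c_1+\lambda_2c_2)/\lambda$. Then*
$$C_{\lambda,c}(P,Q)\le C_{\lambda_1,c_1}(P,R)+C_{\lambda_2,c_2}(R,Q).$$
*In particular, $C$ satisfies the triangle inequality.*

*Proof.* None of the three terms changes when $f,c_1,c_2$ are all negated. We may therefore assume that $c_1\ge c_2$. Apply Lemma 3 pointwise with $y_1=f-c_1$ and $y_2=f-c_2$, and integrate using (16). The terms in $g$ cancel because $g(P,Q)=g(P,R)+g(R,Q)$. ∎

### C. Comparison with All Chains

**Theorem 5** (One auxiliary distribution is within a factor two). *For all $P,Q$ and every integrable $f$,*
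$$0\le U_\infty-g\le U_1-g\le C-g\le2\,(U_\infty-g).$$

*Proof.* Only the last inequality remains to be shown. Fix a chain and write $g_j=g(R_{j-1},R_j)$. We claim that
$$C(R_{j-1},R_j)-g_j\le2(\beta_j-g_j).\tag{17}$$

Suppose that $\varepsilon_j=+1$, and take any $\tau>0$ for which the objective in (3) is finite. Set $c=\tau^{-1}\log\mathbb E_{R_j}e^{\tau f}$. Choosing $\pi=r_j$ in (14) and using (16) gives
$$C_{\tau/2,c}(R_{j-1},R_j)-g_j\le\frac2\tau\int\kappa\big(r_{j-1},\,r_je^{\tau(f-c)}\big)=2\Big(\frac{K_j+\Lambda_{R_j}(\tau)}\tau-g_j\Big).$$
Taking the infimum over $\tau$ proves (17). If $\varepsilon_j=-1$, exchange the two endpoints and replace $f$ by $-f$. This gives a link of sign $+1$ with the same $C$, $g_j$ and $\beta_j$.

Summing (17) over $j$ and applying Theorem 4 gives $C(P,Q)-g\le2(\sum_j\beta_j-g)$. Now take the infimum over chains. ∎

**Corollary 3.** *For every learning algorithm with integrable loss,*
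$$|\overline{\mathrm{gen}}|\le\overline C:=\frac1n\sum_{i=1}^nC(P_W\otimes\mu,P_{W,Z_i}).$$
*Suppose that iterated ADM, applied to the terms of (1) with any chains and any cumulant envelopes, gives $\overline{\mathrm{gen}}\le U$ and $-\overline{\mathrm{gen}}\le U$. Then*
$$\overline C-|\overline{\mathrm{gen}}|\le2\,\big(U-|\overline{\mathrm{gen}}|\big).$$

*Proof.* Take $f=\ell$ if $\overline{\mathrm{gen}}\ge0$ and $f=-\ell$ otherwise. Apply Theorem 5 to each term of (1) and average. ∎

In particular, $\overline C$ is exact whenever some iterated bound is exact.

**Remark 3** (Simple relaxations). The inequalities $\log\cosh x\le x^2/2$ and $\log\cosh x\le|x|$ give
$$C(P,Q)\le\min\Big\{\sqrt{8\operatorname{Var}_{M_{1/2}}(f)\,\mathrm{JS}(P,Q)},\;\;2\inf_c\mathbb E_{M_{1/2}}|f-c|\Big\}.$$
The first term is the bound of [4] with the variance in place of the squared sub-Gaussian parameter. Related variance bounds in the supersample setting appear in [9].

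## V. Examples

### A. The Factor Two Is Optimal

Fix $n\ge1$ and $\gamma\ge3$. Let $\mu$ be uniform on $[0,1]$, and let the algorithm memorize its input, so that $W=S$. Put $h(z)=-\gamma$ for $z\le1/(2\gamma)$ and $h(z)=1$ otherwise. Consider the non-negative loss
$$\ell(w,z)=\begin{cases}\gamma-h(z),&z\text{ is a coordinate of }w,\\ \gamma+h(z),&\text{otherwise.}\end{cases}$$

**Proposition 4.** *For $P=P_W\otimes\mu$ and $Q=P_{W,Z_i}$, and for each $i$,*
$$\overline{\mathrm{gen}}=g=1-\frac1\gamma,\qquad U_1\ge3-\frac7\gamma,\qquad U_2\le2.$$

The proof is in Appendix C. Together with Theorem 5, it shows that $(U_1-g)/(U_2-g)\to2$ as $\gamma\to\infty$. The constant in Theorem 5 therefore cannot be lowered, even when the best single auxiliary distribution is compared with only two.

### B. Concavity of the Envelope Is Not Enough

The sub-gamma envelope $F(x)=\sqrt x+x$ is concave but not admissible. Let $P$ and $Q$ be Bernoulli distributions with means $\frac12\pm\delta$.

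For any chain with $k$ links, Pinsker's inequality gives $\sum_j\sqrt{K_j}\ge2\sqrt2\,\delta$, and hence $\sum_jK_j\ge8\delta^2/k$. For equally spaced means, Taylor's theorem gives $K_j\le8\delta^2/(k^2(1-4\delta^2))$. The best value of (2) with $k$ links is therefore
$$2\sqrt2\,\delta+\frac{8\delta^2}k+O(\delta^3).$$
For each $k$, an additional link strictly helps once $\delta$ is small. So admissibility in Theorem 2 cannot be weakened to concavity of $F$.

## VI. Conclusion and Future Works

We have determined what repeated use of ADM can achieve. Under a common admissible envelope, one mixture is as good as any chain, and the resulting quantity is the largest metric below $F(\mathrm{KL})$. Under arbitrary cumulant envelopes, a chain can at best halve the overshoot of the optimized bound (13), and this factor is sharp.

These are optimality statements within ADM. They do not exclude better bounds from other arguments, such as total variation bounds for bounded losses. Two questions remain open: whether Theorem 1 has an analogue for chains of Rényi divergences, and whether Theorem 5 holds for a quantum observable that does not commute with the states.

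## Appendix A: Proofs of Section III

*Proof of Proposition 2.* The upper bound is the choice $\alpha=1/2$. For the lower bound, consider
$$\psi(x)=(\log2)(x\log x-x+1)-x\log x+(1+x)\log\frac{1+x}2.$$
We have $\psi(0)=\psi(1)=\psi'(1)=0$ and
$$\psi''(x)=\frac{(1+x)\log2-1}{x(1+x)}.$$
Let $x_0=1/\log2-1\in(0,1)$. On $[x_0,\infty)$ the function $\psi$ is convex, hence non-negative. On $[0,x_0]$ it is concave with non-negative endpoint values, hence again non-negative.

For $P\ll Q$, integrating $q\,\psi(p/q)$ gives $2\,\mathrm{JS}(P,Q)\le(\log2)\,\mathrm{KL}(P\|Q)$. Otherwise this inequality is trivial. So $\sqrt{2\,\mathrm{JS}/\log2}$ is a metric dominated by $\sqrt{\mathrm{KL}}$, and Corollary 1 gives the lower bound.

For sharpness, first take Bernoulli distributions with means $0$ and $\delta$. Then $d^2\le-\log(1-\delta)$ and $\mathrm{JS}\ge(\delta/2)\log2$. Next take means $\frac12\pm\delta$. Then $d^2\ge2\,\mathrm{TV}^2=8\delta^2$ by Pinsker's inequality and Corollary 1, while $\mathrm{JS}=2\delta^2+O(\delta^4)$. Let $\delta\to0$ in both cases. ∎

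*Proof of Theorem 3.* For positive definite $N\times N$ matrices $A,B$, let $x(A,B)$ list the logarithms of the eigenvalues of $B^{-1/2}AB^{-1/2}$ in decreasing order. Put
$$J(A,B)=\sum_{l=1}^N\varphi(x_l(A,B))=\operatorname{tr}(B^{-1}A)-N-\log\det A+\log\det B.$$
Note that $J(B,A)=\sum_l\varphi(-x_l(A,B))$.

For states $P,R$, let $D(t)=\operatorname{tr}(P+tI)\big(\log(P+tI)-\log(R+tI)\big)$. Differentiation gives $D'(t)=-J(P+tI,R+tI)$. As $t\to\infty$, we have $D(t)=O(1/t)$. Computing in an eigenbasis of $R$ shows that $D(t)\to\mathrm{KL}(P\|R)\in[0,\infty]$ as $t\downarrow0$. Hence
$$\mathrm{KL}(P\|R)=\int_0^\infty J(P+tI,R+tI)\,dt.\tag{18}$$

Fix $t>0$, and put $A_j=R_j+tI$ and $\bar A=M_\alpha+tI$, with $\alpha=u/(u+v)$. The entries of $x(A,B)$ are twice the logarithms of the singular values of $A^{1/2}B^{-1/2}$, and
$$A_0^{1/2}A_k^{-1/2}=\big(A_0^{1/2}A_1^{-1/2}\big)\cdots\big(A_{k-1}^{1/2}A_k^{-1/2}\big).$$
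Horn's inequality [21] states that decreasingly ordered singular values satisfy $\prod_{l\le m}s_l(XY)\le\prod_{l\le m}s_l(X)s_l(Y)$, with equality for $m=N$. Thus $x(A_0,A_k)$ is majorized by $\sum_jx(A_{j-1},A_j)$. By convexity of $\Phi$ and Lemma 2,
$$\begin{aligned}uJ(A_0,\bar A)+vJ(A_k,\bar A)&=(u+v)\log\det\bar A-u\log\det A_0-v\log\det A_k\\&=\sum_l\Phi\big(x_l(A_0,A_k)\big)\\&\le\sum_l\Phi\Big(\sum_jx_l(A_{j-1},A_j)\Big)\\&\le\sum_j\omega_j\sum_l\varphi\big(\varepsilon_jx_l(A_{j-1},A_j)\big).\end{aligned}$$
Integrating over $t$ with (18) proves (10).

Apart from (10), the proofs of Theorems 1 and 2 and Corollary 1 use four properties of KL divergence: convexity, the bound $\mathrm{KL}(P\|M_\alpha)\le-\log\alpha$, Pinsker's inequality, and (4). All four hold for quantum relative entropy, with $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. ∎

## Appendix B: Proofs of Section IV

We first prove an inequality in one variable.

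**Lemma 4.** *Let $\rho>0$ and $0<\theta<1$, and write $\Gamma_s=\rho^s+\rho^{-s}$. If $A,B>0$ and $A+B=\Gamma_1$, then*
$$\Psi(A):=\frac1\theta\log(\Gamma_\theta-A^\theta)+\frac1{1-\theta}\log(\Gamma_{1-\theta}-B^{1-\theta})\ge0.$$

*Proof.* The logarithms are defined because $\Gamma_1^s\le\Gamma_s$ for $0<s<1$. By symmetry and continuity, we may assume that $\rho>1$. Regard $B=\Gamma_1-A$ as a function of $A$. Then $\Psi'=1/Y-1/X$, where
$$X=\Gamma_\theta A^{1-\theta}-A>0,\qquad Y=\Gamma_{1-\theta}B^\theta-B>0.$$
So $\Psi'$ has the sign of $E=X-Y$. Moreover,
$$E'''=\theta(1-\theta)\big[(1+\theta)\Gamma_\theta A^{-\theta-2}+(2-\theta)\Gamma_{1-\theta}B^{\theta-3}\big]>0.$$

At $A=\rho^{\pm1}$, direct substitution gives $\Psi=0$ and $X=Y=\rho^{\pm(1-2\theta)}$. By Rolle's theorem applied to $\Psi$, the function $E$ has a third zero $A_*\in(\rho^{-1},\rho)$. Since $E'''>0$, the interpolation remainder formula shows that $E(A)$ has the sign of $(A-\rho^{-1})(A-A_*)(A-\rho)$. The minimum of $\Psi$ is therefore attained at $\rho^{-1}$ and $\rho$, where it is zero. ∎

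*Proof of Lemma 3.* Put $\lambda=\lambda_1+\lambda_2$ and $y=(\lambda_1y_1+\lambda_2y_2)/\lambda$.

We first reduce to the case $y_1=y_2=y$. Let $\delta=\lambda_1(y-y_1)=\lambda_2(y_2-y)\ge0$ and $r'=re^{-2\delta}$. By (14) and the homogeneity and non-negativity of $\kappa$,
$$\begin{aligned}\eta(p,r;\lambda_1y_1)&=\min_\pi\big\{\kappa(p,\pi e^{2\lambda_1y})+e^{2\delta}\kappa(r',\pi)\big\}\ge\eta(p,r';\lambda_1y),\\ \eta(r,q;\lambda_2y_2)&=\min_\pi\big\{e^{2\delta}\kappa(r',\pi e^{2\lambda_2y})+\kappa(q,\pi)\big\}\ge\eta(r',q;\lambda_2y).\end{aligned}$$
In the first line, $\pi$ was replaced by $\pi e^{2\delta}$. It thus suffices to treat $y_1=y_2=y$, with $r'$ renamed $r$.

In that case the linear terms of (15) cancel between the two sides of the claim. What remains of $\eta$ is
$$\tilde\eta(p,q;x)=\sup\{p\log A+q\log B:\ A,B>0,\ A+B=2\cosh x\}.$$
Let $\rho=e^{\lambda y}$ and $\theta=\lambda_1/\lambda$, and take any $A,B>0$ with $A+B=\Gamma_1$. The pair $(A^\theta,\Gamma_\theta-A^\theta)$ is feasible for $x=\lambda_1y$. The pair $(\Gamma_{1-\theta}-B^{1-\theta},B^{1-\theta})$ is feasible for $x=\lambda_2y$. By Lemma 4,
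$$\frac{\tilde\eta(p,r;\lambda_1y)}\theta+\frac{\tilde\eta(r,q;\lambda_2y)}{1-\theta}\ge p\log A+r\Psi(A)+q\log B\ge p\log A+q\log B.$$
Take the supremum over $A,B$ and divide by $\lambda$. ∎

## Appendix C: Proofs of Section V

**Lemma 5.** *If $P$ and $Q$ are mutually singular, then*
$$U_1(P,Q)=g(P,Q)+\inf_c\Big(\sqrt{\mathbb E_P(c-f)_+}+\sqrt{\mathbb E_Q(f-c)_+}\Big)^2.$$

*Proof.* Consider a chain with at most two links and finite divergences. Unless its signs are $(+,-)$, it contains a distribution that is absolutely continuous with respect to both $P$ and $Q$, which is impossible. So $U_1$ is the infimum of (12) over $\alpha$ and $T$.

By singularity, $\mathrm{JS}_\alpha=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. With $x'=x+\log\frac\alpha{1-\alpha}$, we have
$$\chi_\alpha(x)-\log\alpha=(1-\alpha)x+\log(1+e^{-x'}),\qquad\chi_\alpha(x)-\log(1-\alpha)=-\alpha x+\log(1+e^{x'}).$$
After a shift of $c$, the right objective in (12) therefore becomes
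$$g+\frac{\mathbb E_P\log(1+e^{T(c-f)})}{T(1-\alpha)}+\frac{\mathbb E_Q\log(1+e^{T(f-c)})}{T\alpha}.$$
Since $x_+\le\log(1+e^x)\le x_++\log2$, its infimum over $T$ is
$$g+\frac{\mathbb E_P(c-f)_+}{1-\alpha}+\frac{\mathbb E_Q(f-c)_+}\alpha.$$
Now apply (5). ∎

*Proof of Proposition 4.* The event that $z$ is a coordinate of $w$ has probability $0$ under $P$ and $1$ under $Q$, so Lemma 5 applies. Adding a constant to the loss changes none of the quantities, so take $f=\ell-\gamma$. Under $P$, the function $f$ equals $-\gamma$ with probability $1/(2\gamma)$ and equals $1$ otherwise. Under $Q$, the function $-f$ has this law. Hence $\mathbb E_Pf=-\mathbb E_Qf=\frac12-\frac1{2\gamma}$, which gives the value of $g$.

If $|c|\le3$, both expectations in Lemma 5 are at least $(\gamma-3)/(2\gamma)$. If $c>3$, the first is at least $2$, and if $c<-3$, the second is at least $2$. Therefore $U_1\ge g+2-6/\gamma=3-7/\gamma$.

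For the bound on $U_2$, let $0<\delta<1$ and
$$R_\delta=(1-\delta)\,P(\,\cdot\mid f=1)+\delta\,P(\,\cdot\mid f=-\gamma).$$
Join $P$ to $R_\delta$ by a link of sign $+1$. Its divergence is finite, and $f\le1$ under $R_\delta$. Letting $\tau\to\infty$ in (3) gives $\beta_1\le1-\mathbb E_{R_\delta}f$. The distributions $R_\delta$ and $Q$ are mutually singular, so Lemma 5 with $c=0$ gives
$$U_2(P,Q)\le\beta_1+U_1(R_\delta,Q)\le1-\mathbb E_Qf+\big(\sqrt{\delta\gamma}+\sqrt{1/2}\big)^2.$$
As $\delta\to0$, the right side tends to $2-\frac1{2\gamma}$. ∎
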